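# Maximum Coverage over a Matroid: Local Search with a Countdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Filmus and Ward that Maximum Coverage over a matroid constraint has a deterministic, combinatorial $1-1/e$ approximation algorithm. As in their paper, the sets are listed explicitly, the weights are non-negative, and the matroid is given by an independence oracle.

Our algorithm starts from any base and makes a fixed number of single exchanges. The auxiliary objective that guides it depends on the number of rounds remaining. The analysis consists of one exchange inequality, one fixed-point calculation and an averaging argument. The error decays geometrically, so the ratio $1-1/e$ is reached with no greedy initialization, improvement threshold or partial enumeration. For rank $n\ge2$ and $s$ sets of size at most $u$, the algorithm uses $O(n^3su\log n)$ arithmetic operations and oracle calls, compared with the original $\tilde O(n^3s^2u)$.

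The same two lemmas give the Filmus–Ward bound on approximate local optima, for their original auxiliary objective and with their exact rank-dependent constant.

**Keywords and phrases** approximation algorithms; maximum coverage; matroids; non-oblivious local search

## 1 Introduction

An instance of *maximum coverage over a matroid* consists of a family of sets of weighted elements and a matroid on that family. The task is to choose an independent subfamily whose union is as heavy as possible. Feige [8] proved that no polynomial-time algorithm beats the ratio $1-1/e$ by a constant unless $\mathsf P=\mathsf{NP}$, even for uniform matroids.

Filmus and Ward [9] attained this ratio by local search. Their search is *non-oblivious* [2, 13]: it compares solutions using an auxiliary objective that rewards covering an element several times. For a matroid of rank $n\ge2$, they showed that every local optimum achieves the ratio

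$$\rho=1-\frac1{e^{[n]}},\qquad\text{where}\qquad e^{[n]}=\sum_{l=0}^{n-1}\frac1{l!}+\frac1{(n-1)!\,(n-1)}.$$

Although $\rho>1-1/e$, the margin is smaller than $1/n!$. Their bound on the time needed to come within $\epsilon$ of $\rho$ is proportional to $1/\epsilon$, so they cannot use this margin. Instead they guess one set of the optimum and run the search on every contracted instance.

### 1.1 Our contribution

We work with all the truncated coverage functions at once. The $j$th of these counts each element up to $j$ times. The first is the true objective, and the last is linear. The effect of an exchange on a truncated function is a matter of counting, and it can be expressed through that function and the two adjacent ones. The result is a single vector inequality (Lemma 2).

This inequality says that a suitable random exchange shrinks the vector of deficits by a fixed non-negative matrix $P$, whose row sums are at most $n/(n+1)$. With $k$ further rounds to go, we therefore weight the truncated functions by the first row of $P^k$ and take the best exchange. After $K$ rounds the ratio is at least $\rho-(n/(n+1))^K$ (Theorem 3). Hence $O(n^2\log n)$ rounds give a clean $1-1/e$ (Corollary 4). This proves the main result of [9], with a different and faster algorithm.

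Summing the powers of $P$ produces exactly the auxiliary objective of [9]. Their locality theorem [9, Theorem 5] then follows in a few lines (Theorem 5).

The only outside result we use is Brualdi's exchange lemma.

### 1.2 Comparison with existing proofs

The local search proofs of a clean $1-1/e$ ratio in [9, 10] have four parts:

1. Choose coefficients, and prove from explicit formulas that the auxiliary objective is monotone, submodular and within a logarithmic factor of the true objective.
2. Prove an exchange inequality.
3. Bound the number of improvements, using a threshold and the approximation guarantee of the greedy algorithm.
4. Recover the resulting loss by partial enumeration.

Part 2 has short proofs [10, 11], but these leave the other three parts in place. We keep part 2, and need it only for the functions $\min(h,j)$. Part 1 becomes the observation that powers of a non-negative matrix are non-negative, together with one fixed-point calculation. Parts 3 and 4 disappear, since one induction bounds both the approximation ratio and the number of rounds.

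The Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [12] also has a short analysis. It gives the ratio $(1-\epsilon)(1-1/e)$ in expectation, which stays below $1-1/e$ for every $\epsilon>0$. Our argument is finite and deterministic, and its limit $\rho$ lies above $1-1/e$. On the other hand, [10] and [12] handle all monotone submodular functions, while we treat only explicit coverage functions.

### 1.3 Paper organization

Section 2 reviews earlier work and the ideas we take from it. Section 3 defines the truncated coverage functions and the algorithm. Section 4 analyzes the algorithm and then derives the locality theorem.

## 2 Related work

Ageev and Sviridenko [1] obtained the ratio $1-1/e$ for partition matroids by rounding a linear program. Calinescu, Chekuri, Pál and Vondrák [6] obtained it for monotone submodular functions over any matroid, using the continuous greedy algorithm.

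Before [9], Gairing [11] studied covering games, which correspond to partition matroids, and gave a local search algorithm for them. His optimal sharing rule equals, up to scaling, the increments of the Filmus–Ward coefficients, and his price of anarchy is $\rho$; see also [14]. Filmus and Ward [10] extended non-oblivious local search to monotone submodular functions. Buchbinder and Feldman [5] gave a deterministic version with ratio $1-1/e-\epsilon$.

The closest precedent for our algorithm is the Poisson process [12]. It also starts from an arbitrary base and makes $O(n\log(1/\epsilon))$ single exchanges (in expectation), guided by a function that changes with time. We take that idea from it.

Several other ingredients are known. The truncated functions are the multi-coverage functions of Barman, Fawzi, Ghoshal and Gürpınar [3]. Lemma 2 applies the usual summation over Brualdi's exchanges to them. Lemma 1 is a finite form of the identity behind the Chen–Stein method [7]. Choosing the best exchange in place of a random one is the method of conditional expectations. As far as we know, the matrix recursion for the truncated functions is new, as is its use to reach $1-1/e$ without enumeration.

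## 3 Local search with a countdown

The input consists of:

- a finite universe $U$ with weights $w\colon U\to\mathbb R_{\ge0}$;
- a family $\mathcal F$ of $s$ subsets of $U$, each of size at most $u$;
- an independence oracle for a matroid of rank $n$ on $\mathcal F$.

Let $\mathrm{OPT}$ be the maximum of $w(\bigcup S)$ over independent $S\subseteq\mathcal F$. It is attained at a base. We assume $n\ge2$, since otherwise the problem is solved exactly by trying each set.

A *neighbor* of a base $S$ is a base that differs from $S$ in at most one set. In particular, $S$ is its own neighbor. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones column vector, and $[\,\cdot\,]$ is the indicator of a condition.

Let $h_x(S)$ be the number of sets in $S$ that contain $x$. Define column vectors in $\mathbb R^n$ by

$$m(h)=\bigl(\min(h,1),\dots,\min(h,n)\bigr)^{\mathsf T},\qquad W(S)=\sum_{x\in U}w(x)\,m(h_x(S)).$$

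The coordinates of $W$ are the truncated coverage functions, and $W_1(S)=w(\bigcup S)$.

Let $M$ be the $n\times n$ matrix given by

$$(Mv)_j=(j+2)v_j-v_{j-1}-jv_{j+1}\quad(1\le j<n),\qquad (Mv)_n=v_n,$$

where $v_0=0$. It is chosen so that, for $0\le h\le n$,

$$\bigl(M\,m(h)\bigr)_j=h\,[h\le j]+[h\ge j]\,[j<n].\tag{1}$$

Indeed, for $j=n$ both sides equal $h$. For $j<n$, both sides equal $h$ if $h<j$, equal $j+1$ if $h=j$, and equal $1$ if $h>j$. The right-hand side of (1) will arise from counting in Lemma 2.

The diagonal entries of $M$ are at most $n+1$, its other entries are non-positive, and its row sums are at least $1$. Therefore

$$P=I-\frac{M}{n+1}\qquad\text{has non-negative entries, and}\qquad P\mathbf 1\le\frac n{n+1}\mathbf 1.\tag{2}$$

Let $r_k$ be the first row of $P^k$, so that $r_0=(1,0,\dots,0)$ and $r_{k+1}=r_kP$. With $k$ further rounds to go, the algorithm uses the auxiliary objective $r_kW$.

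**Algorithm 1** Countdown($K$)

> $S\leftarrow$ any base
>
> **for** $k=K-1,\dots,1,0$ **do** $S\leftarrow$ a neighbor $S'$ of $S$ that maximizes $r_kW(S')$
>
> **return** $S$

For example, when $n=2$, the row $r_k$ is proportional to $(0,1)$ for all $k\ge1$. The algorithm first maximizes the sum of the weights of its two sets, ignoring their overlap. It uses the true objective only in the last round. For larger $n$, the change from the linear objective to the true one is gradual.

The constant $\rho$ enters through the following calculation.

▶ **Lemma 1.** *There is a vector $z\le\mathbf 1$ with $Mz=\mathbf 1$ and $z_1=\rho$.*

**Proof.** Put $p_h=1/(h!\,e^{[n]})$ for $0\le h<n$, and $p_n=p_{n-1}/(n-1)$. These numbers sum to $1$. They satisfy $hp_h=p_{h-1}$ for $1\le h<n$, and $np_n=p_{n-1}+p_n$. Let $z=\sum_{h=0}^np_h\,m(h)$. By (1),

$$(Mz)_j=\sum_{h=1}^jhp_h+\sum_{h=j}^np_h=1\quad(j<n),\qquad (Mz)_n=\sum_{h=1}^nhp_h=1.$$

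Finally, $z_1=1-p_0=\rho$, and $z_j\le z_n=(Mz)_n=1$ for all $j$. ◀

## 4 Analysis of the algorithm

Fix an optimal base $O$. Brualdi's lemma [4] states that, for any base $S=\{S_1,\dots,S_n\}$, the members of $O$ can be numbered $O_1,\dots,O_n$ so that every

$$S^i=(S\setminus\{S_i\})\cup\{O_i\}$$

is a base. Each $S^i$ is a neighbor of $S$, and so is $S^0=S$.

▶ **Lemma 2.** *Every base $S$ satisfies*

$$\sum_{i=1}^n\bigl(W(S^i)-W(S)\bigr)\ \ge\ \mathrm{OPT}\cdot\mathbf 1-M\,W(S).$$

**Proof.** Fix a coordinate $j$ and an element $x$, and let $h=h_x(S)$. Form $S^i$ from $S$ by first deleting $S_i$ and then inserting $O_i$. We follow the number of sets that contain $x$, truncated at $j$.

The deletion lowers the truncated count by $1$ if $x\in S_i$ and $h\le j$, and otherwise leaves it unchanged. Summed over $i$, the loss is $h\,[h\le j]$.

The insertion never lowers the truncated count. If $x\in O_i$, it raises it by $1$, unless $x$ already lies in at least $j$ of the $n-1$ remaining sets. That exception requires $h\ge j$ and $j<n$. Summed over $i$, the gain is therefore at least $[x\in\bigcup O]-[h\ge j]\,[j<n]$.

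By (1), the net change is at least $[x\in\bigcup O]-(M\,m(h))_j$. Multiply by $w(x)$ and sum over $x$. ◀

▶ **Theorem 3.** *For $n\ge2$ and every integer $K\ge0$, Countdown($K$) returns a base $S$ with*

$$w\Bigl(\bigcup S\Bigr)\ge\left(\rho-\Bigl(\frac n{n+1}\Bigr)^K\right)\mathrm{OPT}.$$

**Proof.** Define the *deficit* of a base by $D(S)=\mathrm{OPT}\cdot z-W(S)$. Since $Mz=\mathbf 1$, Lemma 2 reads $\sum_{i=1}^n(D(S^i)-D(S))\le-M\,D(S)$. Equivalently,

$$\frac1{n+1}\sum_{i=0}^nD(S^i)\le P\,D(S).$$

In round $k$, the algorithm moves from $S$ to a neighbor $S'$ that minimizes $r_kD(S')$. The minimum is at most the average over $S^0,\dots,S^n$, and $r_k$ is non-negative. Hence

$$r_kD(S')\le r_kP\,D(S)=r_{k+1}D(S).$$

Chaining these inequalities from the final base back to the initial one gives

$$\rho\cdot\mathrm{OPT}-w\Bigl(\bigcup S_{\rm final}\Bigr)=r_0D(S_{\rm final})\le r_KD(S_{\rm initial})\le\Bigl(\frac n{n+1}\Bigr)^K\mathrm{OPT}.$$

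The last step uses $D\le\mathrm{OPT}\cdot\mathbf 1$ and (2). ◀

▶ **Corollary 4.** *For $n\ge2$ and $K=\lceil(n+1)\ln(9\,(n+2)!)\rceil$, Countdown($K$) is a $(1-1/e)$-approximation algorithm. It uses $O(n^3su\log n)$ arithmetic operations and oracle calls.*

**Proof.** Let $\gamma=1/(n+2)!$. Comparison with a geometric series gives $\sum_{l\ge n}1/l!\le(n+1)/(n\cdot n!)$, and so

$$e^{[n]}-e\ge\frac1{n!}\Bigl(\frac n{n-1}-\frac{n+1}n\Bigr)=\frac1{n!\,n(n-1)}\ge\gamma.$$

Since $e+\gamma<3$,

$$\rho-\Bigl(1-\frac1e\Bigr)\ge\frac1e-\frac1{e+\gamma}\ge\frac\gamma9\ge e^{-K/(n+1)}\ge\Bigl(\frac n{n+1}\Bigr)^K.$$

Theorem 3 now gives the ratio.

For the running time, write $r_kW(S)=\sum_xw(x)\,r_km(h_x(S))$. Computing $r_k$ from $r_{k-1}$ and tabulating $r_km(h)$ for $0\le h\le n$ takes $O(n^2)$ operations for each $k$. If we maintain the counts $h_x(S)$, each of the at most $ns$ exchanges in a round costs one oracle call and $O(u)$ operations. The initial base costs $s$ oracle calls. As $n\le s$ and $K=O(n^2\log n)$, the total is $O(Knsu)=O(n^3su\log n)$. ◀

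As in [9], we have counted arithmetic operations at unit cost. The numbers $(n+1)^kr_km(h)$ are integers between $0$ and $n^{k+1}$, so for rational weights the algorithm is also polynomial in the bit model.

Corollary 4 completes the proof of the main result. We now show that the locality theorem of Filmus and Ward also follows from Lemmas 1 and 2. Their auxiliary objective is $f(S)=\sum_x\alpha_{h_x(S)}w(x)$, where

$$\alpha_0=0,\qquad\alpha_1=\rho,\qquad\alpha_{h+1}=(h+1)\alpha_h-h\alpha_{h-1}-(1-\rho)\quad(1\le h<n).\tag{3}$$

Let $H_n=1+\frac12+\dots+\frac1n$. Since $H_n\le3\ln n$ for $n\ge2$, the next statement gives [9, Theorem 5] with $C_0=3$.

▶ **Theorem 5.** *Let $n\ge2$ and $\delta\ge0$. If a base $S$ satisfies $f(S')\le(1+\delta)f(S)$ for all its neighbors $S'$, then*

$$(1+\delta nH_n)\,w\Bigl(\bigcup S\Bigr)\ge\rho\cdot\mathrm{OPT}.$$

**Proof.** By (2), the series $c=\frac1{n+1}\sum_{k\ge0}r_k$ converges to a non-negative row vector. It satisfies

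$$cM=\sum_{k\ge0}(r_k-r_{k+1})=r_0,\qquad c\mathbf 1=cMz=z_1=\rho.$$

We first check that $f=cW$. Put $a_h=c\,m(h)$. Then $a_0=0$, $a_1=\rho$ and $a_h-a_{h-1}=\sum_{j\ge h}c_j$. Multiplying (1) by $c$ gives, for $1\le h\le n$,

$$1=h\,(a_h-a_{h-1})+\sum_{j\le h,\ j<n}c_j.\tag{4}$$

For $h<n$, the last sum equals $\rho-(a_{h+1}-a_h)$, so (4) is the recurrence (3). Thus $a_h=\alpha_h$ for $0\le h\le n$, and $f=cW$. Dropping the last sum from (4) gives $\alpha_h-\alpha_{h-1}\le1/h$, and hence $f(S)\le H_n\,w(\bigcup S)$.

Now multiply Lemma 2 by $c$:

$$\rho\cdot\mathrm{OPT}-w\Bigl(\bigcup S\Bigr)\le\sum_{i=1}^n\bigl(f(S^i)-f(S)\bigr)\le\delta n\,f(S)\le\delta nH_n\,w\Bigl(\bigcup S\Bigr).$$

Rearranging proves the theorem. ◀
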